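# Shift-and-Invert with Constant-Accuracy Solves: Eigenvector Computation at the Cost of One Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

Shift-and-invert eigensolvers spend most of their time in an inner least-squares solver. We measure this work in calls that halve the expected least-squares error. For dimension $n$, relative eigengap $g$ and a random start, the best reduction known to us needs $O(\log^2\frac ng+\log\frac1\epsilon)$ calls. We show that $O(\log\frac n\epsilon)$ calls suffice, even if the solver is randomized, nonlinear or adversarial. The method carries each residual into the next iterate and uses a step-size of constant modulus and random phase. The randomness is essential: from a given start with potential $\psi_0$, our cost is linear in $\psi_0$, whereas every deterministic method has quadratic worst-case cost. We also treat shifts far from the spectrum, and obtain a faster running time for principal component analysis.

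## 1 Introduction

Let $A$ be a real symmetric matrix with eigenvalues $\lambda_1=\dots=\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_n$, and let $\Delta_p=\lambda_1-\lambda_{p+1}$. Shift-and-invert preconditioning finds a leading eigenvector by solving linear systems in $\sigma I-A$, with $\sigma$ slightly above $\lambda_1$. Through this reduction, stochastic, coordinate-wise and multigrid solvers can outperform the Lanczos algorithm. Its overhead is the number of *calls* it makes, where one call halves the expected error of a least-squares subproblem.

Xu [2018] analyzes the reduction as Riemannian gradient descent with constant step-sizes. Progress is measured by
$$\psi(x)=-2\log\|V_p^\top x\|_2,$$
where $x$ is a unit vector and the columns of $V_p$ are an orthonormal basis of the leading eigenspace. Write $\psi_0=\psi(x_0)$. For positive semidefinite $A$, Theorem 3.2 of that paper reaches $\psi<\epsilon$ with complexity
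$$O\Big(\sqrt{\tfrac{\lambda_1}{\Delta_p}}\,\log\tfrac{\lambda_1}{\Delta_p}\,\log\tfrac{\psi_0}{\epsilon}\Big).$$
The square root is the price of one call to accelerated gradient descent (AGD). The statement absorbs factors of $\psi_0$ into the constant. With these restored, its proof uses
$$O\Big((1+\psi_0)\big(\psi_0+\log\tfrac{\lambda_1}{\Delta_p}\big)\log\tfrac{\psi_0}{\epsilon}\Big)$$
calls. The distinction matters because a random start typically has $\psi_0\approx\log(n/p)$. The reduction of Garber et al. [2016] is sharper, but is still quadratic in $\log n$.

The square has a simple cause. Initially the leading component of the iterate has size $e^{-\psi_0/2}$, and an inner error of that size can erase it. Both analyses therefore solve about $\psi_0$ systems to about $\psi_0$ digits each.

We show that a constant number of digits is enough. Whatever the solver removes from the leading component remains in the residual, which can be computed. We add the residual to the next iterate, with a relative phase drawn *after* the solver has answered. The solver then cannot arrange a cancellation. This gives the following results.

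- With the shift used by Xu [2018], $O(\psi_0+\log\frac1\epsilon)$ calls suffice (Theorem 3.2). This is the cost of solving one linear system to relative error $\epsilon e^{-\psi_0}$.
- With a more distant shift, the count grows by the factor $\sqrt{1+(\sigma-\lambda_1)/\Delta_p}$ (Theorem 3.3). This matches the bound for shift-and-invert Lanczos with *exact* solves.
- Every deterministic method needs $\Omega(\psi_0^2)$ queries in the worst case (Theorem 3.4). Thus no constant, adaptive or Barzilai–Borwein step-size rule can match our bound for general solvers.

Section 2 reviews earlier work. Section 3 presents the algorithm and its analysis, Section 4 derives running times, and Section 5 discusses limitations. The auxiliary lemmas are proved in the supplementary material.

## 2 Related Work

Garber and Hazan [2015] and Garber et al. [2016] combined shift-and-invert with variance-reduced solvers, and Wang et al. [2017] used coordinate descent. Garber et al. already need only constant relative accuracy once the iterate is close to the solution. Their squared logarithm comes from getting there. Xu and Li [2021] report the rate $O(\sqrt{\lambda_1/\Delta_p}\log\frac1\epsilon)$ for the Riemannian method. Removing $\log(\lambda_1/\Delta_p)$ from the coefficient of $\log\frac1\epsilon$ is therefore not new. Our improvement concerns the whole run, including its global phase. Table 1 compares the counts.

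*Table 1: Calls needed from a random start with constant success probability, given a shift with $\sigma-\lambda_1=\Theta(\Delta_p)$. Here $A\succeq0$ and $g=\Delta_p/\lambda_1$.*

| Paper | Calls |
|---|---|
| Xu [2018], with $\psi_0$ restored | $O(\log n\cdot\log\frac ng\cdot\log\frac{\log n}{\epsilon})$ |
| Garber et al. [2016], for $p=1$ | $O(\log^2\frac ng+\log\frac1\epsilon)$ |
| This work | $O(\log n+\log\frac1\epsilon)$ |

Analyses of noisy power methods [Hardt and Price, 2014, Aguié et al., 2026] require the noise along the leading eigenspace to be small compared with the overlap of the iterate. Preconditioned inverse iteration uses fixed accuracy, but the bounds of Knyazev and Neymeyr [2003] and Alimisis et al. [2024] restrict the initial vector. Lu et al. [2026] study adaptive step-sizes with exact gradients. Better inner solvers [Allen-Zhu, 2018, Carmon et al., 2022] lower the price of a call without changing the number of calls.

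Several of our ingredients are borrowed. Warm starts and the successive halving of the shift follow the shift-and-invert papers above. Carrying a residual forward resembles error feedback [Seide et al., 2014]. Altschuler and Parrilo [2024] analyze random step-sizes through logarithmic potentials, for the purpose of acceleration. Fractional moments are a standard remedy for small denominators [Aizenman and Molchanov, 1993]. Lemma 3.7 is a version for quadratics of the idea of Carmon et al. [2022], proved with the estimator of Rhee and Glynn [2015] and the acceleration argument of Vaswani et al. [2019]. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [1983].

## 3 Shift-and-Invert Solver with Random Step-Sizes

For $\sigma>\lambda_1$, put
$$H=\sigma I-A,\qquad B=H^{-1},\qquad \mu_i=\frac1{\sigma-\lambda_i},\qquad P=V_pV_p^\top,\qquad \|z\|_H^2=z^*Hz.$$
The vector $Bx$ minimizes $l(z)=\frac12z^\top Hz-x^\top z$, and $l(z)-\min l=\frac12\|z-Bx\|_H^2$.

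**Definition 3.1** *A solver for $H$ is a procedure $S$ that, given $r\in\mathbb R^n$, returns a vector with*
$$\mathbb E\big[\|S(r)-Br\|_H^2\mid\text{past}\big]\le\tfrac12\|Br\|_H^2 .$$
*It may depend on $A$ and on the entire history, but not on future random choices of the algorithm. A pair $(\sigma,\delta)$ is a bracket if $0<\delta\le\sigma-\lambda_1\le8\delta$.*

The update $z\leftarrow z+S(x-Hz)$ halves the expected value of $\|z-Bx\|_H^2$. By the same update, a procedure with factor $1-1/\kappa$ in place of $\frac12$ becomes a solver after $\lceil\kappa\rceil$ repetitions. For complex $r$, we apply $S$ to the real and imaginary parts, and the same inequality holds.

The shifts $\sigma=\lambda_1+c\Delta_p$ with $c\in(0,\frac32]$ used by Xu [2018] form brackets with $\delta=c\Delta_p/2\le\Delta_p$.

---

**Algorithm 1** Shift-and-invert with residual feedback

**Input:** $A$, a bracket $(\sigma,\delta)$, a solver $S$, a real unit vector $x_0$, and $T$. Set $y_{-1}=0$.

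For $t=0,1,\dots,T$:

1. Set $z=\dfrac{y_{t-1}^*x_t}{y_{t-1}^*Hy_{t-1}}\,y_{t-1}$, or $z=0$ if the denominator vanishes.
2. Repeat $z\leftarrow z+S(x_t-Hz)$ 36 times, and set $y_t=z$.
3. Draw $\varphi_t$ uniformly from $[0,2\pi)$, and set $\alpha_t=\frac{\delta}{200}e^{\mathrm i\varphi_t}$.
4. Let $x_{t+1}$ be the normalization of $(x_t-Hy_t)+\alpha_ty_t$.

**Output:** the longer of $\operatorname{Re}y_T$ and $\operatorname{Im}y_T$, normalized.

---

With exact solves the residual $x_t-Hy_t$ vanishes. The algorithm is then the shift-and-inverted power method, which is the adaptive step-size case of Xu's Riemannian gradient method. In all our algorithms, each call is accompanied on average by $O(1)$ products with $A$ and $O(n)$ further operations.

### 3.1 Analysis

Throughout, $\epsilon,\zeta\in(0,\frac12]$, $\psi_0<\infty$, and all implied constants are absolute.

**Theorem 3.2** *Let $(\sigma,\delta)$ be a bracket with $\delta\le\Delta_p$. For every solver, Algorithm 1 returns $\hat x$ with $\psi(\hat x)\le\epsilon$, with probability at least $1-\zeta$, after*
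$$T=O\Big(\psi_0+\log\frac1{\epsilon\zeta}\Big)$$
*steps. Each step makes 72 calls.*

The next theorem drops the requirement that the shift be close to $\lambda_1$.

**Theorem 3.3** *Suppose we are given any bracket $(\sigma,\delta)$, a solver for this one shift, and numbers $\Psi\ge\psi_0$ and $0<\Delta\le\Delta_p$. Then a unit vector with $\psi(\hat x)\le\epsilon$ can be found, with probability at least $1-\zeta$, using an expected*
$$O\Big(\sqrt{1+\frac{\sigma-\lambda_1}{\Delta}}\,\Big(\Psi+\log\frac1{\epsilon\zeta}\Big)\Big)$$
*calls. Without the assumption $\Delta\le\Delta_p$, the same cost gives a unit vector with $\hat x^\top A\hat x\ge\lambda_1-\Delta$.*

Both theorems randomize after $x_0$ has been fixed. This cannot be avoided.

**Theorem 3.4** *Let $k\ge1$ and $n\ge2k^2+k+2$. Consider a deterministic algorithm that receives $x_0$ and a bracket, and makes at most $k^2$ queries, each a solver call or an exact product with $A$. There are a symmetric $A$, a bracket with $\delta\le\Delta_p$, a start with $\psi_0\le12k$, and a solver for which the output satisfies $\psi(\hat x)\ge\log2$.*

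On these instances Algorithm 1 reaches any constant accuracy with $O(k)$ queries.

The upper bounds rest on three lemmas. Fix $s=1/400$.

**Lemma 3.5** *Let $u\ne0$ and $u'$ be vectors in a complex inner product space. If $\omega$ is uniform on the circle $|\omega|=\varrho\ge200$, then*
$$\mathbb E\,\|u+(\omega-1)u'\|^{-s}\le e^{s/100}\|u\|^{-s}.$$

The bound does not depend on $u'$. This is what lets the inner error be much larger than the leading component.

**Lemma 3.6** *For any bracket, after $T=O(\psi_0+\log\frac1\zeta)$ steps of Algorithm 1, with probability at least $1-\zeta$ some $y_t\neq0$ has Rayleigh quotient $y_t^*Ay_t/y_t^*y_t\ge\lambda_1-\delta/2$.*

**Lemma 3.7** *Let $H'=\sigma'I-A$ satisfy $H/\kappa\preceq H'\preceq H$ for a given $\kappa\ge1$. Then a solver for $H$ yields a solver for $H'$ that uses an expected $O(\sqrt\kappa)$ calls. The cost bound holds even if the matrix inequalities fail.*

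**Proof of Theorem 3.2**

Let $w_t=Bx_t$, and let $\xi_t=w_t-y_t$ be the inner error. Define
$$a_t=\|Pw_t\|_H,\qquad b_t=\|(I-P)w_t\|_H,\qquad d_t=\min_{c\in\mathbb C}\|w_t-cy_{t-1}\|_H .$$
Our potential is
$$\Phi_t=\frac{b_t+d_t/90}{a_t}.$$
Write $\mathbb E_t$ for expectation given everything before step $t$. The warm start attains the minimum defining $d_t$. Hence 36 halvings and Jensen's inequality give
$$\mathbb E_t\|\xi_t\|_H\le2^{-18}d_t,\qquad\text{and so}\qquad 2000\,\mathbb E_t\|\xi_t\|_H\le0.008\,d_t. \tag{1}$$

Put $\omega=1/(\alpha_t\mu_1)$. It is independent of $\xi_t$ and of the past, and is uniform on a circle of radius $\varrho=200/(\delta\mu_1)\in[200,1600]$. Multiplying the update by $B/(\alpha_t\mu_1)$ shows that $w_{t+1}$ is a scalar multiple of
$$w'=\omega\xi_t+By_t/\mu_1. \tag{2}$$
The potential is invariant under scaling. We may therefore compute $\Phi_{t+1}$ from the quantities $a',b',d'$ belonging to $w'$.

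For the denominator, $PB=\mu_1P$ gives
$$Pw'=\omega P\xi_t+Py_t=Pw_t+(\omega-1)P\xi_t.$$
By Lemma 3.5,
$$\mathbb E_t\big[(a')^{-s}\mid\xi_t\big]\le e^{s/100}a_t^{-s}. \tag{3}$$
In particular, almost surely every $a_t$ is positive and every normalization is defined.

For the numerator, the assumptions on the bracket give
$$\frac{\mu_{p+1}}{\mu_1}=\frac{\sigma-\lambda_1}{\sigma-\lambda_1+\Delta_p}\le\frac89 .$$
Also $\|(I-P)y_t\|_H\le b_t+\|\xi_t\|_H$. The matrix $I-B/\mu_1$ vanishes on the leading eigenspace and has its eigenvalues in $[0,1]$. Hence (2) gives
$$b'\le\varrho\|\xi_t\|_H+\tfrac89\big(b_t+\|\xi_t\|_H\big),$$
$$d'\le\|w'-y_t\|_H\le\varrho\|\xi_t\|_H+b_t+\|\xi_t\|_H.$$
Consequently, for every phase,
$$b'+d'/90\le0.9\,b_t+2000\|\xi_t\|_H. \tag{4}$$
By (1), the right side has conditional expectation at most $0.9(b_t+d_t/90)$.

We now average over the phase using (3), and then over the solver using concavity of $u\mapsto u^s$. This yields
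$$\mathbb E_t\Phi_{t+1}^s\le(0.9\,e^{1/100}\Phi_t)^s\le(0.91\,\Phi_t)^s.$$
At the start,
$$\|w_0\|_H^2=x_0^\top Bx_0\le\mu_1,\qquad a_0^2=\mu_1e^{-\psi_0}, \tag{5}$$
so $\Phi_0\le2e^{\psi_0/2}$.

It remains to pass to the output. Let $X=(b_T+\|\xi_T\|_H)/a_T$. By (1) and concavity,
$$\mathbb EX^s\le\mathbb E\Phi_T^s\le\big(2\cdot0.91^Te^{\psi_0/2}\big)^s.$$
By Markov's inequality, with probability at least $1-\zeta$,
$$X\le2\cdot0.91^Te^{\psi_0/2}\zeta^{-400}.$$
This is at most $\sqrt\epsilon/4$ for a $T$ of the stated order. The smallest eigenvalue of $H$ is attained on the range of $P$, so
$$\frac{\|(I-P)y_T\|_2}{\|Py_T\|_2}\le\frac{\|(I-P)y_T\|_H}{\|Py_T\|_H}\le\frac X{1-X}\le\frac{\sqrt\epsilon}2.$$
The longer of the real and imaginary parts has squared length at least $\|y_T\|_2^2/2$. Hence $\|(I-P)\hat x\|_2^2\le\epsilon/2$, and $\psi(\hat x)\le-\log(1-\epsilon/2)\le\epsilon$. $\square$

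**Proof of Theorem 3.3**

Let $J=\max\{0,\lceil\log_2(\delta/\Delta)\rceil\}$, $\delta_j=2^{-j}\delta$ and $\sigma_0=\sigma$. In stage $j=0,\dots,J$, run Algorithm 1 from $x_0$ with the pair $(\sigma_j,\delta_j)$. Use the solver supplied by Lemma 3.7 with $\kappa=8\cdot2^j$.

For $j<J$, run the number of steps that Lemma 3.6 requires for failure probability $2^{j-J-1}\zeta$, namely
$$T_j=O\big(\Psi+\log\tfrac1\zeta+J-j\big).$$
Set $\sigma_{j+1}=\rho_j+\delta_j$, where $\rho_j$ is the largest Rayleigh quotient found. If every $y_t$ is zero, stop and declare failure.

Suppose that $(\sigma_j,\delta_j)$ is a bracket and $\sigma_j\le\sigma$. For every $i$,
$$1\le\frac{\sigma-\lambda_i}{\sigma_j-\lambda_i}\le\frac{\sigma-\lambda_1}{\sigma_j-\lambda_1}\le8\cdot2^j,$$
so Lemma 3.7 applies. Unless the stage fails, $\lambda_1-\delta_j/2\le\rho_j\le\lambda_1$. Then
$$\delta_{j+1}\le\sigma_{j+1}-\lambda_1\le2\delta_{j+1}\qquad\text{and}\qquad\sigma_{j+1}\le\sigma_j.$$
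By induction, stage $J$ has a valid bracket and solver with probability at least $1-\zeta/2$.

Since $\delta_J\le\Delta$, Theorem 3.2 with failure probability $\zeta/2$ completes the computation. The expected number of calls is
$$O\Big(\sum_{j=0}^J2^{j/2}\big(\Psi+\log\tfrac1{\epsilon\zeta}+J-j\big)\Big)=O\Big(2^{J/2}\big(\Psi+\log\tfrac1{\epsilon\zeta}\big)\Big).$$

For the gap-free claim, apply Lemma 3.6 in stage $J$ instead. The Rayleigh quotient of a complex vector is a weighted average of those of its real and imaginary parts, so one of the two parts suffices. $\square$

**Proof of Theorem 3.4**

Take $(\sigma,\delta)=(0,1)$, so that $A=-H$. We build $H$ while answering the queries, and insert its smallest eigenvalue at the end.

We maintain subspaces $Z\subseteq E\subseteq\mathbb R^n$ with $x_0\in E$, and a symmetric operator $H\succ4I$ on $E$. Until the final insertion, every extension preserves the action of $H$ on the current $Z$ and the quadratic form of $H^{-1}$ on the current $E$.

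For $i=1,\dots,k$, put
$$h_i=1+i/k,\qquad f_i=(H-h_iI)^{-1}x_0.$$
Let $\mathcal V$ be the $k$-dimensional volume, in the $H$-inner product, spanned by the components of $f_1,\dots,f_k$ that are $H$-orthogonal to $Z$.

*Initialization.* Let $\dim E=k$, $Z=\{0\}$, $H=\operatorname{diag}(4+j/k)_{j=1}^k$ and $x_0=k^{-1/2}(1,\dots,1)^\top$. Cauchy's determinant formula gives
$$\mathcal V\ge k^{-k/2}\,\frac{\prod_{i<j}\big((j-i)/k\big)^2}{\prod_{i,j}(4+j/k-h_i)}\ge k^{-k/2}\Big(\frac{k!}{k^k}\Big)^{2k}4^{-k^2}\ge e^{-4k^2}.$$
Adjoining a direction orthogonal to $E$ as an eigenvector with eigenvalue 5 does not change $\mathcal V$. We do this whenever needed, so that each query vector and the final output lie in $E$.

*A solver call on $u\ne0$.* Adjoin one more such eigenvector $q$, scaled so that $\|q\|_H=\frac12\|H^{-1}u\|_H$. Answer $y=H^{-1}u+q$, and add $y$ to $Z$. The residual $r=u-Hy$ satisfies
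$$r^\top H^{-1}r=\tfrac14u^\top H^{-1}u, \tag{6}$$
and later extensions preserve this identity.

The vector $q$ is $H$-orthogonal to the old $Z$ and to all $f_i$. Expanding a Gram determinant in two orders shows that $\mathcal V$ is multiplied by
$$\frac{\operatorname{dist}_H(y,Z+\operatorname{span}\{f_i\})}{\operatorname{dist}_H(y,Z)}\ge\frac{\|q\|_H}{\|y\|_H}=\frac1{\sqrt5}>\frac1e,$$
where $Z$ denotes the old subspace.

*A product with $z$.* If $z\in Z$, answer $-Hz$. Otherwise choose $\phi\in E$ with $\phi\perp Z$ and $\phi^\top z\ne0$. Add one coordinate and, for $\tau>0$, set
$$H_\tau=\begin{pmatrix}H&0\\0&0\end{pmatrix}+\tau^{-4}\begin{pmatrix}\tau\phi\\-1\end{pmatrix}\begin{pmatrix}\tau\phi\\-1\end{pmatrix}^{\!\top}.$$
This matrix is positive definite, and direct multiplication verifies that
$$H_\tau^{-1}=\begin{pmatrix}H^{-1}&\tau H^{-1}\phi\\ \tau\phi^\top H^{-1}&\tau^2\phi^\top H^{-1}\phi+\tau^4\end{pmatrix}.$$
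Thus both preservation properties hold.

As $\tau\to0$, we have $H_\tau^{-1}\to H^{-1}\oplus0$, so $H_\tau\succ4I$ for small $\tau$. The new vectors $f_i^\tau$ satisfy
$$H_\tau f_i^\tau=(I-h_iH_\tau^{-1})^{-1}x_0\to Hf_i,\qquad f_i^\tau\to f_i .$$
Hence the $H_\tau$-Gram matrix of these vectors and a basis of $Z$ converges to the old Gram matrix. Their $H_\tau$-inner products with $z$ stay bounded, whereas
$$z^\top H_\tau z\ge\tau^{-2}(\phi^\top z)^2\to\infty.$$
So $z$ becomes orthogonal to all of them, and the volume obtained after adding $z$ to $Z$ tends to $\mathcal V$. Fix a small $\tau$ for which it is at least $\mathcal V/e$. Replace $H$ by $H_\tau$, add $z$ to $Z$, and answer $-Hz$.

*Inserting the eigenvalue.* After at most $k^2$ queries, $\mathcal V\ge e^{-5k^2}$. By Hadamard's inequality, some $i$ has $\operatorname{dist}_H(f_i,Z)\ge e^{-5k}$. Put $h=h_i$ and $G=H-hI$, so that $G\succeq H/2\succ2I$.

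Let $v$ be the component of $f_i$ that is $G$-orthogonal to $Z$, rescaled so that $v^\top Gv=h$. Then $\|v\|_2\le1$ and
$$v^\top x_0=v^\top Gf_i=\sqrt h\,\operatorname{dist}_G(f_i,Z)\ge e^{-5k}/\sqrt2. \tag{7}$$
Add a last coordinate and define
$$\hat H=\begin{pmatrix}H&-Gv\\-v^\top G&2h\end{pmatrix}.$$
At most $2k^2+k+2$ dimensions have been used. Extend $\hat H$ by $5I$ on the rest, and let $A=-\hat H$.

The vector $(v,1)$ is an eigenvector of $\hat H$ with eigenvalue $h\in[1,2]$. By interlacing, all other eigenvalues exceed 4. Thus $(0,1)$ is a bracket, $p=1$ and $\Delta_p\ge2$.

Since $Gv\perp Z$, the matrix $\hat H$ agrees with $H$ on $Z$. All products were therefore answered correctly, and the residuals are unchanged.

By Cauchy–Schwarz, $Gvv^\top G\preceq hG\preceq hH$. The Schur complement $H-Gvv^\top G/(2h)$ thus lies between $H/2$ and $H$. With (6), this gives
$$\|y-\hat H^{-1}u\|_{\hat H}^2=r^\top\hat H^{-1}r\le2r^\top H^{-1}r=\tfrac12u^\top H^{-1}u\le\tfrac12\|\hat H^{-1}u\|_{\hat H}^2 .$$
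So every solver answer was admissible.

Finally, (7) gives $e^{-\psi_0}\ge e^{-10k}/4$, and hence $\psi_0\le12k$. The output lies in $E$, so
$$e^{-\psi(\hat x)}\le\frac{\|v\|_2^2}{1+\|v\|_2^2}\le\frac12. \qquad\square$$

## 4 Running Times

In this section $A\succeq0$ and the failure probability is a small constant. A uniformly random start has $\psi_0\le\log n+O(1)$ with probability $0.99$.

### 4.1 General Matrices

Suppose a bracket with $\delta=\Theta(\Delta_p)$ and $\delta\le\Delta_p$ is given. A call to AGD costs $O(\sqrt{\lambda_1/\Delta_p})$ products. Theorem 3.2 then replaces the complexity of Xu [2018] by the Lanczos bound
$$O\Big(\sqrt{\lambda_1/\Delta_p}\,\big(\psi_0+\log\tfrac1\epsilon\big)\Big).$$
For small relative gap $g$ and $n\ge\operatorname{poly}(1/g)$, every randomized algorithm needs $\Omega(g^{-1/2}\log n)$ products [Simchowitz et al., 2018]. Further savings in these parameters must therefore come from other ways of accessing $A$.

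For example, accelerated coordinate descent halves the expected error in $O(\sum_i\sqrt{H_{ii}/\lambda_{\min}(H)})$ coordinate steps [Allen-Zhu et al., 2016]. From a random start, Algorithm 1 then needs
$$O\Big(\sum_{i=1}^n\sqrt{\frac{\sigma-A_{ii}}{\Delta_p}}\;\log\frac n\epsilon\Big)$$
row accesses.

### 4.2 Covariance Matrices

Let $A=Y^\top Y$, where $Y$ has $N\ge n$ nonzero entries. Let $\operatorname{sr}=\operatorname{tr}A/\lambda_1$ be its stable rank. Given $0<\Delta\le\Delta_p$, put
$$g=\Delta/\lambda_1,\qquad \mathcal T=N+\frac{N^{3/4}(n\operatorname{sr})^{1/4}}{\sqrt g}.$$

**Corollary 4.1** *Without being given a shift, one can find $\hat x$ with $\psi(\hat x)\le\epsilon$, with probability at least $0.9$, in expected time*
$$O\Big(\mathcal T\log\frac n\epsilon+N\log\frac2g\,\log\frac ng\Big).$$

In the regime $N\le n\operatorname{sr}/g^2$, Theorem 17 of Garber et al. [2016] gives $O(\mathcal T(\log\frac ng\log\frac1\epsilon+\log^3\frac ng))$. Using a solver of cost $O(\mathcal T)$ in their reduction gives $O(\mathcal T(\log^2\frac ng+\log\frac1\epsilon))$. Corollary 4.1 is never worse than either bound, and only one logarithm multiplies $\mathcal T$.

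**Proof** The moments $x_0^\top A^jx_0$ are log-convex in $j$. Hence the Rayleigh quotient of $A^jx_0$ is at least $\lambda_1e^{-\psi_0/(2j+1)}$, and $O(\log n)$ power iterations give $\rho\in[\lambda_1/2,\lambda_1]$. Then $(\sigma_0,\delta_0)=(3\rho,\rho)$ is a bracket, and $S(r)=r/\sigma_0$ is a solver for it.

We run the stages in the proof of Theorem 3.3, with cheaper solvers. Put $\nu=2\rho\operatorname{tr}A$. Following Garber et al. [2016], we first construct a solver for stage $j$ of cost $O(n\nu/\delta_j^2)$.

Sample a row of $Y$ with probability proportional to its squared length, and let $c$ be its normalization. Starting from $z_0=0$, and drawing a fresh $c$ each time, iterate
$$z_{i+1}=z_i-\eta\big(\sigma_jz_i-(\operatorname{tr}A)\,cc^\top z_i-r\big),\qquad\eta=\frac{\delta_j}{16\nu}\le\frac1{\sigma_j}.$$
Write $H=\sigma_jI-A$ and $z_\star=H^{-1}r$. The stochastic gradient is unbiased, with variance at most
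$$\nu\|z_i\|_2^2\le\frac{2\nu}{\delta_j}\big(\|z_i-z_\star\|_H^2+\|z_\star\|_H^2\big).$$
Therefore, conditionally on $z_i$,
$$\mathbb E\|z_{i+1}-z_\star\|_2^2\le\|z_i-z_\star\|_2^2-\tfrac78\eta\|z_i-z_\star\|_H^2+\tfrac18\eta\|z_\star\|_H^2.$$
Sum over $\lceil4/(\eta\delta_j)\rceil$ steps and use $\|z_\star\|_2^2\le\|z_\star\|_H^2/\delta_j$. The average iterate then has expected squared $H$-error at most $\frac37\|z_\star\|_H^2$, as required.

Let $\delta_\star=\sqrt{n\nu/N}$. Let $j_\star$ be the last stage with $\delta_j\ge\delta_\star$, or $0$ if there is none. Through stage $j_\star$, a call costs $O(N)$. In later stages, Lemma 3.7 applied to the solver of stage $j_\star$ gives expected cost $O(N\sqrt{\delta_\star/\delta_j})$ per call.

There are $O(\log\frac2g)$ stages. Stage $j<J$ makes $O(\log n+J-j)$ calls, and stage $J$ makes $O(\log\frac n\epsilon)$. Summing the costs, with $N\sqrt{\delta_\star/\Delta}=O(\mathcal T)$, proves the claim. $\square$

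## 5 Discussions

Residual feedback and a random phase make constant inner accuracy sufficient from the first iteration, for every solver. They reduce the dependence on $\psi_0$ from quadratic to linear, which no deterministic method can do.

The gains in running time are logarithmic. The analysis assumes exact arithmetic, its constants have not been optimized, and we make no claim about practical speed. Theorem 3.4 concerns a prescribed start and a worst-case solver, with no bound on $\|A\|$. It does not restrict methods that exploit a particular solver such as AGD. Two questions left open here are whether the second term in Corollary 4.1 can be removed, and whether constant accuracy also suffices for block iterations.

## Supplementary Material

**Proof of Lemma 3.5**

Assume $\|u\|=1$, and let $cu$ be the orthogonal projection of $u'$ onto $u$. Then
$$\|u+(\omega-1)u'\|\ge|(1-c)+\omega c|.$$
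Put $M=\max\{|1-c|,\varrho|c|\}$. Since $1\le|1-c|+|c|$, we have $M^{-1}\le1+1/\varrho$. Moreover, $|(1-c)+\omega c|$ has the law of $M|1-re^{\mathrm i\varphi}|$ for some $r\in[0,1]$ and uniform $\varphi$.

Expand $(1-z)^{-s/2}=1+\sum_{j\ge1}c_jz^j$. Since $s/2\le\frac14$,
$$c_j=\frac s{2j}\prod_{i=1}^{j-1}\Big(1+\frac s{2i}\Big)\le\frac s{2j}(ej)^{1/4}.$$
For $r<1$, Parseval's identity gives
$$\mathbb E|1-re^{\mathrm i\varphi}|^{-s}=1+\sum_{j\ge1}c_j^2r^{2j}\le1+\frac{s^2\sqrt e}4\sum_{j\ge1}j^{-3/2}\le1+2s^2.$$
Fatou's lemma extends the bound to $r=1$. The expectation in the lemma is therefore at most
$$(1+1/\varrho)^s(1+2s^2)\le e^{s/200+s/200}=e^{s/100}. \qquad\square$$

**Proof of Lemma 3.6**

Equations (1), (2), (3) and (5) hold for every bracket, because they do not use $\delta\le\Delta_p$.

Call step $t$ *bad* if $y_t=0$ or its Rayleigh quotient is below $\lambda_1-\delta/2$. At a bad step,
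$$\|y_t\|_H^2\ge(\sigma-\lambda_1+\delta/2)\|y_t\|_2^2\ge\frac{17}{16\mu_1}\|y_t\|_2^2.$$
It follows that
$$\|By_t/\mu_1\|_H^2=\frac{y_t^*By_t}{\mu_1^2}\le\frac{\|y_t\|_2^2}{\mu_1}\le\frac{16}{17}\|y_t\|_H^2.$$
By (2), a bad step therefore satisfies
$$\|w'\|_H\le0.971\|w_t\|_H+2000\|\xi_t\|_H .$$
The right side does not depend on the phase. By (1) and $d_t\le\|w_t\|_H$, its conditional expectation is at most $0.979\|w_t\|_H$.

Let $\Gamma_t=\|w_t\|_H/a_t\ge1$, and let $I_t$ indicate that steps $0,\dots,t-1$ are all bad. Using (3) and concavity,
$$\mathbb E_t[I_{t+1}\Gamma_{t+1}^s]\le I_t(0.979\,e^{1/100}\Gamma_t)^s\le I_t(0.99\,\Gamma_t)^s.$$
With (5), we obtain
$$\Pr(I_T=1)\le\mathbb E[I_T\Gamma_T^s]\le\big(0.99^Te^{\psi_0/2}\big)^s.$$
This is at most $\zeta$ for $T=O(\psi_0+\log\frac1\zeta)$. $\square$

**Proof of Lemma 3.7**

I) We first remove the bias of the solver. Given $r$, let $z^0=0$, and obtain $z^i$ from $z^{i-1}$ by four updates $z\leftarrow z+S(r-Hz)$. If this process is never stopped, then
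$$\mathbb E\|z^i-Br\|_H^2\le16^{-i}\|Br\|_H^2.$$
After each round, toss a fair coin to decide whether to continue, and let $K$ be the number of rounds. Whenever the solver is called, all earlier tosses said to continue. We can therefore regard the run as the unstopped process truncated at an independent $K$, with $\Pr(K\ge i)=2^{1-i}$. Define
$$\tilde S(r)=\sum_{i=1}^K2^{i-1}(z^i-z^{i-1}).$$
Minkowski's inequality gives
$$\big(\mathbb E\|\tilde S(r)\|_H^2\big)^{1/2}\le\sum_{i\ge1}2^{(i-1)/2}\big(4^{-i}+4^{1-i}\big)\|Br\|_H\le2\|Br\|_H.$$
The series for the mean therefore converges absolutely, and it telescopes to $\mathbb E\tilde S(r)=Br$. The expected number of calls is 8.

II) To solve $H'z=r$, minimize $f(z)=\frac12z^\top H'z-r^\top z$, whose minimizer we denote by $z_\star$. From here on, norms and inner products are those of $H$. In this geometry $f$ is $1$-smooth and $\kappa^{-1}$-strongly convex, with gradient $\nabla f(z)=B(H'z-r)$.

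Put $\tau=1/(4\sqrt\kappa)$, start from $y=v=0$, and iterate
$$u=\frac{y+\tau v}{1+\tau},\qquad q=\tilde S(H'u-r),$$
$$y^+=u-\frac q4,\qquad v^+=(1-\tau)v+\tau u-\kappa\tau q .$$
By part I, $\mathbb Eq=\nabla f(u)$ and $\mathbb E\|q\|^2\le4\|\nabla f(u)\|^2$. Smoothness gives
$$\mathbb Ef(y^+)\le f(u)-\tfrac18\|\nabla f(u)\|^2.$$
Using $\tau(v-u)=u-y$ and $2\kappa\tau^2=\frac18$, we also get
$$\begin{aligned}\frac{\mathbb E\|v^+-z_\star\|^2}{2\kappa}\le{}&\frac{(1-\tau)\|v-z_\star\|^2+\tau\|u-z_\star\|^2}{2\kappa}+\tfrac18\|\nabla f(u)\|^2\\&+(1-\tau)\langle\nabla f(u),y-u\rangle+\tau\langle\nabla f(u),z_\star-u\rangle .\end{aligned}$$
Add the two inequalities, and apply convexity at $y$ and strong convexity at $z_\star$. This shows that
$$\mathcal E=f(y)-f(z_\star)+\frac{\|v-z_\star\|^2}{2\kappa}$$
satisfies $\mathbb E\mathcal E^+\le(1-\tau)\mathcal E$.

Initially $\mathcal E\le2(f(0)-f(z_\star))$. After $\lceil6\sqrt\kappa\rceil$ iterations, the expected suboptimality is thus at most $2e^{-3/2}<\frac12$ times its initial value. Since $f(y)-f(z_\star)=\frac12\|y-z_\star\|_{H'}^2$, returning $y$ gives a solver for $H'$. The number of iterations depends only on $\kappa$, so the cost bound is unconditional. $\square$
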